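# A LOWER BOUND ON THE SPREAD OF MULTIPLE DISCRIMINANT RATIOS FROM EXCHANGEABLE DATA

Claude

*Autonomous unpublished manuscript*

This report concerns the two ends of the probability plot which Wachter (1976) proposed for discriminant ratios. His plotting points come from a limit law for normal data. He suggested that the law might survive without normality, and cautioned that otherwise a poor fit could be mistaken for a difference between groups.

We assume only that the observations are exchangeable. The dimension and the rank of the design grow in proportion to the sample size, in the range where Wachter's law stays away from 0 and 1. We prove that, in the limit, the roots reach at least as far as the normal-theory endpoints. They pass both endpoints by at least a constant times an explicit index, and this index vanishes only when the whole of Wachter's law holds. An example shows that linear dependence on the index cannot be improved.

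The question arises when a user takes the upper endpoint as the level above which a root deserves attention. One might hope that non-normality sometimes bends only the middle of the plot, or that some populations draw the roots inward and make the threshold conservative. In the limit, neither can happen.

\* \* \*

Write $W$ for Wachter's law, with density

$$\frac{\sqrt{(y-A^2)(B^2-y)}}{2\pi\beta\,y(1-y)}\quad\text{on }[A^2,B^2],\qquad A,\,B=\sqrt{\mu(1-\beta)}\mp\sqrt{\beta(1-\mu)}.$$

For an $n$ by $n$ orthogonal projection $P$ of rank $p$, put

$$a(P)=\frac1n\sum_i\Big(P_{ii}-\frac pn\Big)^2,\qquad b(P)=\frac1n\sum_{i\ne l}P_{il}^4 .$$

The first is the variance of the leverages. The second measures large entries off the diagonal. Both lie in $[0,1]$. All matrices are real, and a star denotes the transpose.

**Theorem 1:** Suppose

1. $Z$ is a $p$ by $n$ random matrix of rank $p$ with exchangeable columns, and $P=Z^*(ZZ^*)^{-1}Z$.
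2. $J$ is an $n$ by $n$ orthogonal projection of rank $m$, fixed or independent of $Z$.
3. $K_n$ is the empirical measure of the roots $L_1\ge\dots\ge L_p$ of $\det(ZJZ^*-xZZ^*)=0$.
4. As $n\to\infty$, $p/n\to\beta$ and $m/n\to\mu$, with $0<\beta<\mu<1-\beta$.

Put

$$\Delta_n=a(P)a(J)+a(P)^2\,b(J)+a(J)^2\,b(P).$$

Then there is $c=c(\beta,\mu)>0$, and for every $\varepsilon>0$ there is $\delta=\delta(\beta,\mu,\varepsilon)>0$, such that with probability tending to one

$$K_n\big((B^2+c\Delta_n-\varepsilon,\ \infty)\big)\ge\delta\qquad\text{and}\qquad K_n\big((-\infty,\ A^2-c\Delta_n+\varepsilon)\big)\ge\delta .$$

**Theorem 2:** Under the same four assumptions the following are equivalent, all limits being in probability.

1. $K_n\to W$ weakly.
2. $K_n((B^2+\varepsilon,\infty))\to0$ for every $\varepsilon>0$.
3. $K_n((-\infty,A^2-\varepsilon))\to0$ for every $\varepsilon>0$.
4. $\Delta_n\to0$.

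In particular, if $L_1\to B^2$, or if $L_p\to A^2$, then the entire plot straightens.

**Theorem 3:** Suppose that $J$ averages within $m$ groups of a fixed size $k\ge2$, so that $\mu=1/k$, and that $p/n\to\beta\in(0,1/k)$. Then there is $C=C(\beta,k)$ with the following property. For every sufficiently small $t>0$ there is a mixture of two centered spherical normal populations such that, for independent columns drawn from it, with probability tending to one

$$\Delta_n\ge t^4/C\qquad\text{and}\qquad L_1\le B^2+Ct^4 .$$

By Theorem 1, both $\Delta_n$ and $L_1-B^2$ then have exact order $t^4$. Thus $c\Delta_n$ cannot be replaced by any function of $\Delta_n$ of larger order near zero.

For normal data the limit law is in Wachter (1980), and the behavior of $L_1$ is in Johnstone (2008). Sufficient conditions for the law have since been found for independent entries (Bai, Hu, Pan & Zhou (2015)) and for more general pairs of projections (Kunisky (2023)). The closest lower bound known to us is that of Haikin, Zamir & Gavish (2018), who bound the moments of orders up to four of a random subframe from below by those of Wachter's law. Four moments do not locate an endpoint.

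The model for our statements is the measurable Kesten theorem of Abért, Glasner & Virág (2016). They bound the excess spectral radius of a regular graph from below by a multiple of its density of short cycles, and deduce that a spectrum confined to the smallest possible interval follows the Kesten–McKay law. Their proof counts walks. Here the walks carry signs and the degrees are unbounded, and we argue differently.

Our starting point is the description of randomly permuted matrices by Male (2020) and by Au, Cébron, Dahlqvist, Gabriel & Male (2021), of which Lemma 1 below is a version. We also use the standard cavity recursion on a tree, which goes back to Abou-Chacra, Anderson & Thouless (1973). These lead to identity (4), in which Wachter's quadratic equation acquires a remainder of definite sign. The main difficulty is to bound that remainder from below right at the edge of the spectrum, where the resolvent is large. Lemmas 2 to 4 do this.

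\* \* \*

We first reduce to nonrandom projections. Let $\Pi$ be a uniform random permutation matrix. For fixed $P$ and $J$, let $\bar K_n$ be the expected empirical measure of the $p$ eigenvalues of $\Pi J\Pi^*$ compressed to the range of $P$.

**Proposition:** Suppose that, along a sequence of nonrandom pairs $P,J$ satisfying assumption 4, $\bar K_n\to K$ and the numbers $a(P),a(J),b(P),b(J),\Delta_n$ tend to $a_P,a_J,b_P,b_J,\Delta$. Let $\lambda$ be the largest point in the support of $K$. Then

(a) $\lambda\ge B^2+c\Delta$, where $c=c(\beta,\mu)>0$;

(b) if $\Delta=0$, then $K=W$.

*Deduction of Theorems 1 and 2.* Replacing $Z$ by $Z\Pi$, with $\Pi$ independent of $(Z,J)$, changes neither the joint law of $(Z,J)$ nor the value of $\Delta_n$. Condition on $Z$ and $J$. A transposition changes $\Pi J\Pi^*$ by a matrix of rank at most two, and so changes the number of roots in a half-line by at most two. By Azuma's inequality for permutations, $K_n-\bar K_n$ tends to zero in probability on each half-line, uniformly in the half-line, $P$ and $J$.

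Fix $\varepsilon$. There is $\delta>0$ such that $\bar K_n((B^2+c\Delta_n-\varepsilon,\infty))\ge2\delta$ whenever $1/n$, $|p/n-\beta|$ and $|m/n-\mu|$ are all below $\delta$. Otherwise a sequence of exceptions would have a convergent subsequence violating (a). This proves the first inequality of Theorem 1.

For the second, replace $J$ by $I-J$. This sends $L_i$ to $1-L_i$, $\mu$ to $1-\mu$ and $B^2$ to $1-A^2$, and preserves $\Delta_n$. Take the smaller of the two values of $c$, and likewise of $\delta$.

In Theorem 2, statement 1 plainly implies 2 and 3. Each of these implies 4 by Theorem 1. Statement 4 implies 1 by (b) and the same subsequence argument. ∎

\* \* \*

Fix $n$, $P$ and $J$, and write $\tau=n^{-1}\operatorname{tr}$. Take the infinite $n$-regular tree and call its vertices alternately $P$-vertices and $J$-vertices. At each vertex, independently, label the incident edges $1,\dots,n$ in uniform random order. On $\ell^2$ of the edges, let $\mathbf P$ be the direct sum of one copy of $P$ at each $P$-vertex, and define $\mathbf J$ likewise. Both are orthogonal projections.

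**Lemma 1:** For each $r\ge1$ and any edge $e$, uniformly in $P$ and $J$,

$$E\,\tau\big((P\,\Pi J\Pi^*)^r\big)=E\big((\mathbf{PJ})^r\big)_{ee}+O(1/n).$$

*Proof.* Expand the trace over closed walks of $2r$ steps, alternately $P$-steps and $J$-steps, and sort the walks by which indices coincide. A pattern of coincidences is a connected multigraph $G$, on $\nu$ points say, with all degrees even. The two kinds of steps form graphs $G_P$ and $G_J$ on those points. For a subgraph of either, let $S(\cdot)$ be the sum, over one-to-one labellings of its points by $1,\dots,n$, of the product of the matrix entries along its steps. The pattern contributes

$$\frac{S(G_P)\,S(G_J)}{n\cdot n(n-1)\cdots(n-\nu+1)}.$$

Two partitions of the points have an incidence graph, with a node for each block and, for each point, a link joining its two blocks. Let $\Gamma$ be the incidence graph of the components of $G_P$ and the components of $G_J$. It is connected and has $\nu$ links.

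We use Theorem 6 of Mingo & Speicher (2012). For a multigraph whose steps carry matrices of norm at most one, the sum over all labellings has modulus at most $n^\rho$, where

$$\rho=\sum_Q\big(1-d(Q)/2\big)_+ .$$

Here $Q$ runs over the two-edge-connected components, and $d(Q)$ counts the steps leaving $Q$. By inclusion–exclusion, $S(G_P)$ and $S(G_J)$ are combinations of such sums for quotient graphs. Hence $S(G_P)S(G_J)=O(n^{\rho})$, where now $Q$ runs over the blocks of some pair of partitions of the points, one of each kind, and $d(Q)$ counts only steps of the kind of $Q$.

Consider a component of the incidence graph of that pair, with $j$ links and so at most $j+1$ nodes. The sum of $d(Q)$ over its nodes is even, because the degrees in $G$ are even. If this sum is positive, the component adds at most $j$ to $\rho$. If it is zero, the component contains all the points, and each block is a union of components of $G_P$ or $G_J$. In that case $\rho$ is at most the number of nodes of $\Gamma$. So $\rho\le\nu$, and the pattern contributes $O(1/n)$, unless $\Gamma$ is a tree.

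If $\Gamma$ is a tree, each point separates its $P$-steps from its $J$-steps in $G$, and parity forces its degrees in $G_P$ and $G_J$ to be even. Each of the $\nu+1$ components $Q$ is then two-edge-connected, so $S(Q)=O(n)$. Labellings in which two components overlap lose a factor $n$, by the same bound. The pattern therefore contributes $\prod_Q(S(Q)/n)+O(1/n)$.

On the infinite tree, only patterns for which $\Gamma$ is a tree occur. Each is realized by $\prod_Q(n-1)\cdots(n-|Q|+1)$ walks from $e$, and each such walk has expected weight $\prod_QS(Q)/[n\cdots(n-|Q|+1)]$. The total is again $\prod_Q(S(Q)/n)$. ∎

We now introduce power series in a variable $s$. For an edge $e$, let $\mathbf J'$ be $\mathbf J$ with the copy at the $J$-end of $e$ deleted, and put

$$X_e=\sum_{r\ge0}s^r\big(\mathbf P(\mathbf J'\mathbf P)^r\big)_{ee}.$$

Define $Y_e$ by interchanging the roles of $P$ and $J$. All coefficients lie in $[0,1]$. The two series depend on labels on opposite sides of $e$, so they are independent. Put $w(x,y)=1/(1-sxy)$ and $w_e=w(X_e,Y_e)$.

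Fix a $P$-vertex and name its edges by their labels. Then $Y_1,\dots,Y_n$ are independent and identically distributed. Let $\Lambda$ be the diagonal matrix of these. Let $R_r$ be the $n$ by $n$ block of $\mathbf P(\mathbf{JP})^r$ on these edges, which is positive semidefinite, and let $R=\sum s^rR_r$. Cutting a walk at each use of the fixed copy of $P$ gives

$$R=\sum_{j\ge0}s^jP(\Lambda P)^j,\qquad\text{whence}\qquad(1-sh)R=P+sR(\Lambda-hI)P\tag{1}$$

for every number $h$. Let $R^{(i)}$ be $R$ with $Y_i$ set to zero. It is independent of $Y_i$, and the rank-one formula for an inverse gives

$$X_i=R^{(i)}_{ii},\qquad R_{ji}=R^{(i)}_{ji}w_i,\qquad R_{jl}=R^{(i)}_{jl}+sY_iw_iR^{(i)}_{ji}R^{(i)}_{il}.\tag{2}$$

From now on $X,Y,w$ stand for $X_i,Y_i,w_i$ with $i$ uniformly distributed. They have the same joint law as $X_e,Y_e,w_e$ for a fixed edge.

The same cutting of walks shows that $\sum_{r\ge1}s^r((\mathbf{PJ})^r)_{ii}=sR_{ii}Y_i=w-1$. Call its expectation $u$. Taking traces in (1) with $h=0$, and then interchanging $P$ and $J$, we find

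$$Ew=1+u,\qquad E\,Xw=\frac pn+u,\qquad E\,Yw=\frac mn+u,\qquad sE\,XYw=u.\tag{3}$$

Let $(X',Y')$ be an independent copy of $(X,Y)$. Then

$$Ew\;E\,XYw-E\,Xw\;E\,Yw=\tfrac12E\big[(X-X')(Y-Y')\,w(X,Y)\,w(X',Y')\big].$$

Because $X$ and $Y$ are independent, we may also exchange $Y$ with $Y'$ and average the two expressions. Since

$$(1-sXY')(1-sX'Y)-(1-sXY)(1-sX'Y')=s(X-X')(Y-Y'),$$

the result is

$$\begin{aligned}&\frac{u(1+u)}s-\Big(\frac pn+u\Big)\Big(\frac mn+u\Big)\\&\qquad=\frac s4E\big[(X-X')^2(Y-Y')^2\,w(X,Y)\,w(X',Y')\,w(X,Y')\,w(X',Y)\big].\end{aligned}\tag{4}$$

\* \* \*

To prove (a) we must use these identities near $s=1/\lambda$, where the series for finite $n$ need not converge. We therefore let $n\to\infty$ first.

Only finitely many scalar random series will be used, and their coefficients of each order are bounded uniformly in $n$. Pass to a subsequence on which all these coefficients converge jointly in distribution, and keep the same letters for the limits. Independence, coefficientwise inequalities, and formal identities, including those between expectations, persist. By Lemma 1,

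$$u=\beta\int\frac{sy}{1-sy}\,K(dy).$$

For $r,q\ge1$, Jensen's inequality for a compression gives $\tau(R_r^q)\le\tau(R_{rq})$. By (3), the expectation of the right side has limit at most $\lambda^{rq}$. For nonrandom $M,M'$ of norm at most one,

$$E\,|(MR_rM')_{ii}|^q\le E\,\tau(R_r^q).$$

Letting $q\to\infty$ after $n\to\infty$, we see that the $r$th coefficient of the limit series $(MRM')_{ii}$ is almost surely at most $\lambda^r$ in modulus. The same holds for $X$, whose coefficients are dominated by those of $R_{ii}=Xw$, and by symmetry for $Y$.

Thus these series converge, with nonrandom bounds, for $0<s<1/\lambda$. So do polynomials in them, such as $w=1+sYR_{ii}$. Our identities may be evaluated at any such $s$, with $\beta,\mu$ in place of $p/n,m/n$. In particular, $w$ is bounded and at least one.

The right side of (4) is now nonnegative, so

$$\frac1s\ \ge\ f(u):=\frac{(\beta+u)(\mu+u)}{u(1+u)}=1+\frac{\beta\mu}u-\frac{(1-\beta)(1-\mu)}{1+u}.$$

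Because $\beta+\mu<1$, the minimum of $f$ on $(0,\infty)$ is

$$1-\Big(\sqrt{(1-\beta)(1-\mu)}-\sqrt{\beta\mu}\Big)^2=B^2.$$

Letting $s\uparrow1/\lambda$ proves that $\lambda\ge B^2$. The rest of the argument supplies the term $c\Delta$.

**Lemma 2:** For $0<s<1/\lambda$, almost surely $X\le1$ and $Y\le1$.

*Proof.* By symmetry it suffices to treat $X$. Let $x_+$ and $y_+$ be the essential suprema of $X$ and $Y$. Independence and $sXY<1$ give $sx_+y_+\le1$. This settles the case $sy_+\ge1$.

Otherwise choose $\bar y$ with $y_+<\bar y<1/s$, and fix $N$. For finite $n$, replace each $Y_l$ by its Taylor polynomial of degree $N$ if that polynomial is at most $\bar y$ at $s$, and by zero if not. Let $\hat\Lambda$ be the resulting matrix, and define $\hat R$ from it by (1). The expected proportion of replacements by zero tends to zero. Hence the coefficients of $R$ and $\hat R$ up to order $N$ differ by matrices of bounded norm and expected rank $o(n)$, and their entries at $(i,i)$ differ by $o(1)$ in probability.

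On the disc $|z|\le s$ we have $\|\hat R(z)\|\le1/(1-s\bar y)$. For $0<z<s$, Cauchy's estimate shows that the terms beyond order $N$ sum to $O((z/s)^N)$, uniformly in $n$ and $N$. Moreover, writing $P=UU^*$ with $U^*U=I$,

$$\hat R(z)=U\big(U^*(I-z\hat\Lambda)U\big)^{-1}U^*\le(I-z\hat\Lambda)^{-1},$$

because $I-z\hat\Lambda$ is positive definite. Take the entry at $(i,i)$, and let $n\to\infty$, then $N\to\infty$, then $z\uparrow s$. We obtain $X/(1-sXY)\le1/(1-sY)$, which says that $X\le1$. ∎

Now take $\eta>\lambda-B^2$ and $s=1/(B^2+\eta)$. We shall prove that $\Delta\le C\eta$, which gives (a). Until that proof ends, constants depend only on $\beta$ and $\mu$. Since $\Delta\le3$, we may assume that $\eta$ is smaller than any convenient constant.

From $1-1/(1+u)\le f(u)\le B^2+\eta$ and $B^2<1$ we get $u\le C$. The left side of (4) is $u(1+u)(1/s-f(u))$, and so is at most $C\eta$. Put $v=\operatorname{Var}X$ and $v'=\operatorname{Var}Y$. Since every weight in (4) is at least one,

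$$vv'\le C\eta,\qquad E\big[(X-EX)^2(Y-EY)^2w\big]\le C\eta.\tag{5}$$

Introduce the weighted means

$$\xi=\frac{E\,Xw}{Ew}=\frac{\beta+u}{1+u},\qquad\zeta=\frac{E\,Yw}{Ew}=\frac{\mu+u}{1+u}.$$

As $w$ increases in each of its independent arguments, $EX\le\xi$ and $EY\le\zeta$. The nonnegativity of (4) gives $s\xi\le u/(\mu+u)$ and $s\zeta\le u/(\beta+u)$. So for some constant $\kappa>0$,

$$s(\xi+\kappa)\le1-\kappa,\qquad s(\zeta+\kappa)\le1-\kappa.$$

By Lemma 2, $w(\xi,Y)\le1/\kappa$. Also $w\le1/\kappa$ unless both $X>\xi+\kappa$ and $Y>\zeta+\kappa$. Thus (5) gives

$$E[w;\ w>1/\kappa]\le C\eta.\tag{6}$$

One consequence will be used twice. If $T$ is independent of $Y$, with $ET=0$ and $|T|\le1$, then

$$|E\,TXw|\le C\,(ET^2+\eta)^{1/2}(v+\eta)^{1/2}.\tag{7}$$

To see this, subtract $E[T\xi w(\xi,Y)]=0$ and use $Xw-\xi w(\xi,Y)=(X-\xi)\,w\,w(\xi,Y)$. By (6), we have $E\,T^2w\le C(ET^2+\eta)$ and

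$$E(X-\xi)^2w\le E(X-EX)^2w\le C(v+\eta).$$

The Cauchy–Schwarz inequality now gives (7).

The next lemma shows that the mean of $R$ stays close to a multiple of $P$, even this near the edge. Write $\langle MR\rangle$ for the coefficientwise limit of $E\tau(MR)$, evaluated at $s$, and write $\langle M\rangle=\lim\tau(M)$.

**Lemma 3:** There is a number $h_0$, with $\kappa\le1-sh_0\le1$, such that for nonrandom symmetric matrices $M$ of norm at most one

$$\big|(1-sh_0)\langle MR\rangle-\langle MP\rangle\big|\le C\eta^{1/2}\big(\langle M^2\rangle+\eta\big)^{1/2}.$$

*Proof.* For $0\le x\le x_+$ put $h(x)=E[Yw(x,Y)]/E\,w(x,Y)$, and let $h_0=h(\xi)$. Since $E[(Y-h_0)w(\xi,Y)]=0$,

$$h(x)-h_0=s(x-\xi)\,\frac{E\big[(Y-h_0)\,w(\xi,Y)\;Yw(x,Y)\big]}{E\,w(x,Y)}.$$

The fraction is nonnegative because $Yw(x,Y)$ increases with $Y$. It is at most $1/\kappa$ by Lemma 2. Therefore

$$E\big[(h(X)-h_0)^2w\big]\le CE\big[(X-\xi)(h(X)-h_0)w\big]=CE\big[(X-\xi)Yw\big]\le C\eta,\tag{8}$$

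the last expectation being the left side of (4) divided by $Ew$. As $E[h(X)w]=\zeta Ew$, it follows that $|\zeta-h_0|\le C\eta^{1/2}$. For small $\eta$ this gives $1-sh_0\ge\kappa$.

By (2), $(PMR)_{ii}=Vw$, where $V=(PMR^{(i)})_{ii}$ and the pair $(V,X)$ is independent of $Y$. Multiply (1) by $M$ and take traces:

$$(1-sh_0)\langle MR\rangle-\langle MP\rangle=sE\big[Vw(Y-h_0)\big]=sE\big[Vw(h(X)-h_0)\big].$$

Every $R_r$ is positive semidefinite, so $(Vw)^2\le R_{ii}\,(PMRMP)_{ii}$. Since $R_{ii}=Xw\le w$, we obtain

$$E\,V^2w\le E(PMRMP)_{ii}\le\langle M^2R\rangle.$$

With (8), this yields

$$\big|(1-sh_0)\langle MR\rangle-\langle MP\rangle\big|\le C\big(\eta\langle M^2R\rangle\big)^{1/2}.\tag{9}$$

Apply (9) to $M^2$, and note that $\langle M^4R\rangle\le\langle M^2R\rangle$. Then

$$\kappa\langle M^2R\rangle\le\langle M^2\rangle+C\big(\eta\langle M^2R\rangle\big)^{1/2},$$

so $\langle M^2R\rangle\le C(\langle M^2\rangle+\eta)$. Substitution in (9) finishes the proof. ∎

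**Lemma 4:** $a_P\le C(v+\eta)$ and $b_Pv'\le C(v+\eta)$.

*Proof.* Let $D$ be diagonal with entries $P_{ii}-p/n$. Then $\langle DP\rangle=\langle D^2\rangle=a_P$ and $\langle DR\rangle=E[D_{ii}Xw]$. Lemma 3 and (7), with $T=D_{ii}$, give

$$a_P\le C(a_P+\eta)^{1/2}(v+\eta)^{1/2}.$$

The first assertion follows.

For the second we may suppose that $b_P>0$. Let $H$ have zero diagonal and entries $P_{il}^3$ elsewhere. Its absolute row sums are at most one, $\langle HP\rangle=b_P$, and $\langle H^2\rangle\le b_P$. Lemma 3 gives

$$b_P\le C\big(|\langle HR\rangle|+\eta\big).\tag{10}$$

Give each ordered pair $i\ne l$ the mass $P_{il}^2/n$, and let $E_2$ denote expectation combined with summation against these masses. Both marginals are dominated by the uniform distribution. Hence we may pass to the limit as before, and the bounds on coefficients remain valid at $i$ and at $l$. They hold for $R_{il}$ too, by positive semidefiniteness.

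Put $\gamma=R^{(l)}_{il}=R_{il}(1-sX_lY_l)$. Then $\langle HR\rangle=E_2[P_{il}\gamma w_l]$ and $E_2P_{il}^2=b_P$. The event $w_l\le1/\kappa$ contributes at most $C(b_PE_2\gamma^2)^{1/2}$ to $|\langle HR\rangle|$. On its complement use

$$|R_{il}|\le(R_{ii}R_{ll})^{1/2}\le\max(w_i,w_l).$$

This maximum exceeds $1/\kappa$ there, so by (6) the contribution is at most $C\eta$. Thus (10) implies

$$b_P\le C(E_2\gamma^2+\eta).\tag{11}$$

Next let $T$ be the limit of the series $\sum_{l\ne i}P_{il}^2(Y_l-EY_l)$, with $i$ uniform. It is independent of $Y$, has mean zero, and satisfies $ET^2=b_Pv'$. Since $\sum_lP_{il}^2\le1$, Minkowski's inequality bounds every $L^q$ norm of a coefficient or partial sum of $T$ by the corresponding norm for $Y-EY$. So $T$ converges at $s$, and $|T|\le1$ by Lemma 2.

By (2), $R_{ii}=R^{(l)}_{ii}+s\gamma^2Y_lw_l$, and $Y_l$ is independent of $(R^{(l)}_{ii},\gamma,X_l)$. The function $y\mapsto yw(X_l,y)$ has derivative at least one, so the conditional covariance of $Y_lw_l$ with $Y_l$ is at least $v'$. Therefore

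$$E\,TXw=E_2\big[R_{ii}(Y_l-EY)\big]\ge sv'E_2\gamma^2.$$

Combining this with (7) and (11), we get

$$b_Pv'\le C(b_Pv'+\eta)^{1/2}(v+\eta)^{1/2},$$

which proves the second assertion. ∎

Lemmas 2 to 4 use no ordering of $\beta$ and $\mu$. Interchanging $P$ and $J$ therefore gives $a_J\le C(v'+\eta)$ and $b_Jv\le C(v'+\eta)$. By (5),

$$a_Pa_J\le C(v+\eta)(v'+\eta)\le C\eta,$$

$$a_J^2b_P\le C(b_Pv'^2+\eta)\le C\big((v+\eta)v'+\eta\big)\le C\eta,$$

and likewise $a_P^2b_J\le C\eta$. Hence $\Delta\le C\eta$. Letting $\eta\downarrow\lambda-B^2$ proves part (a) of the Proposition. ∎

\* \* \*

For part (b) we return to finite $n$ and take $s>0$ small. Constants are now absolute. For $s\le1/8$, the quantities $X$, $Y$, $w$, $\|R\|$ and $\|R^{(i)}\|$ are all at most 2. Keep the notation $v,v'$, and put $Q=n^{-1}\sum_{i\ne l}ER_{il}^4$.

Choose $h\in[0,2]$ so that $\varphi(x)=E[(Y-h)w(x,Y)]$ vanishes at $x=EX$. Then $|\varphi(x)|\le C|x-EX|$ on $[0,2]$. The $(i,l)$ entry of $E[R(\Lambda-hI)]$ is $E[R^{(l)}_{il}\varphi(X_l)]$. Applying the Cauchy–Schwarz inequality to each column, we get from (1)

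$$ER=\frac P{1-sh}+F,\qquad\tau(FF^*)\le Cs^2v,\tag{12}$$

and the entries of $F$ are bounded.

Let $\phi$ be a function of independent variables, let $\phi_j$ be its value after the $j$th variable is resampled, and let $\mathcal V=\sum_jE'(\phi-\phi_j)^2$, where $E'$ averages over the new variables. We use the Efron–Stein inequality $\operatorname{Var}\phi\le E\mathcal V$, and its fourth-moment form $E(\phi-E\phi)^4\le CE\mathcal V^2$ (Boucheron, Bousquet, Lugosi & Massart (2005)). By (2), resampling $Y_j$ changes $R_{il}$ by at most

$$Cs\,|Y_j-Y_j'|\,|R^{(j)}_{ij}R^{(j)}_{jl}|\le Cs\,|R_{ij}R_{jl}|.\tag{13}$$

Let $N$ be the matrix with entries $R_{ij}^2$, so that $\|N\|\le4$. Then

$$E(R_{il}-ER_{il})^4\le Cs^4E\big((N^2)_{il}\big)^2.$$

Split $N$ into its diagonal part $N_0$ and the remainder $N_1$. Off the diagonal, $N^2$ agrees with $NN_1+N_1N_0$, and $E\tau(N_1^2)=Q$. Summing over $i\ne l$ and using (12), we find $Q\le C(b(P)+v+s^4Q)$. For small $s$ it follows that $Q\le C(b(P)+v)$.

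Now $X_i=R_{ii}/(1+sY_iR_{ii})$ does not depend on $Y_i$, and resampling any other $Y_j$ changes it by no more than it changes $R_{ii}$. The first bound in (13), with the independence of $R^{(j)}$ and $Y_j$, gives

$$\frac1n\sum_i\operatorname{Var}X_i\le Cs^2v'Q.$$

Also $ER_{ii}=E\psi(X_i)$ for each $i$, where $\psi(x)=E[xw(x,Y)]$ has derivative between 1 and 4. Decompose the variance of $\psi(X)$ according to the value of $i$, and use (12) for the variance of the conditional means:

$$v\le\operatorname{Var}\psi(X)\le C\big(s^2v'Q+a(P)+s^2v\big).$$

For small $s$ this reduces to $v\le Ca(P)+Cs^2b(P)v'$. Together with its counterpart for $J$, it yields

$$v\le C\big(a(P)+b(P)a(J)\big),\qquad v'\le C\big(a(J)+b(J)a(P)\big).$$

So $vv'\le C\Delta_n$, and the right side of (4) is at most $C\Delta_n$.

If $\Delta=0$, the limit of $u$ therefore solves $u(1+u)=s(\beta+u)(\mu+u)$ for all small $s$. With $x=1/s$, the solution which vanishes at $s=0$ is

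$$\beta\int\frac y{x-y}\,K(dy)=\frac{\beta+\mu-x+\sqrt{(x-A^2)(x-B^2)}}{2(x-1)}.$$

Stieltjes inversion gives $K=W$ on $(0,1]$, and both are probability measures. This completes the proof of the Proposition, and so of Theorems 1 and 2. ∎

\* \* \*

We turn to the example of Theorem 3. For this design $a(J)=0$ and $b(J)=(k-1)/k^4$, so

$$\Delta_n=\frac{k-1}{k^4}\,a(P)^2.$$

Since $\mu<B^2<1$, we may define $\omega\in(0,1)$ by

$$(1-\omega)^2=\frac{\mu(1-B^2)}{(1-\mu)B^2}.$$

Let $x=B^2+C_1t^4$, with $C_1$ to be chosen. Take independent fair signs $\sigma_i$, and put $\omega_i=\omega+t\sigma_i$ and $\rho_i^2=\omega_i/(1-x\omega_i)$. The $i$th column of $Z$ is $\rho_ig_i$, where the $g_i$ are independent standard normal vectors, independent of the signs. In matrix form, $Z=G\rho$ with $\rho$ diagonal.

Put $\Theta=\rho(xI-J)\rho$. Then $L_1<x$ exactly when $G\Theta G^*$ is positive definite. Equivalently, the row space of $G$ misses the set $\Sigma$ of unit vectors $z$ with $z^*\Theta z\le0$. Given the signs, that row space is a uniformly distributed subspace of dimension $p$. By Gordon's (1988) escape theorem, it misses $\Sigma$ with probability tending to one if, for a standard normal $g$ in $\mathbb R^n$ and a fixed $\varepsilon>0$,

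$$E\sup_{z\in\Sigma}g^*z\le(1-\varepsilon)\sqrt{n-p}.$$

For small $t$ the matrix $I+\Theta=\rho(\operatorname{diag}(1/\omega_i)-J)\rho$ is positive definite, and $z^*(I+\Theta)z\le1$ on $\Sigma$. So the expected supremum is at most $(\operatorname{tr}(I+\Theta)^{-1})^{1/2}$. Inverting within each group and applying the law of large numbers, we find that $\tau((I+\Theta)^{-1})\to1-\Phi(x,t)$, where

$$\Phi(x,t)=x\omega-\mu\,E\,\frac{\omega_1(1-x\omega_1)}{1-\omega-t\bar\sigma},\qquad\bar\sigma=\frac{\sigma_1+\dots+\sigma_k}k .$$

It suffices to arrange that $\Phi(x,t)>\beta$.

As a function of two free variables, $\Phi$ is smooth and even in $t$ near zero. It is affine in $x$, with slope at least $\omega$. Since $E\sigma_1\bar\sigma=E\bar\sigma^2=\mu$, expansion gives

$$\Phi(x,t)=x(1-\mu)\omega-\frac{\mu(1-x)\omega}{1-\omega}+\frac{\mu t^2}{1-\omega}\Big[x(1-\mu)-\frac{\mu(1-x)}{(1-\omega)^2}\Big]+O(t^4).$$

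At $x=B^2$ the bracket vanishes by the choice of $\omega$, and the first two terms sum to

$$\Big(B\sqrt{1-\mu}-\sqrt{\mu(1-B^2)}\Big)^2=\beta.$$

Thus $\Phi(B^2+C_1t^4,t)>\beta$ for a large enough $C_1$ and all small $t>0$. This proves the bound on $L_1$.

For the leverages, write $P_{ii}=\rho_i^2q_i/(1+\rho_i^2q_i)$, where $q_i=g_i^*S_i^{-1}g_i$ and $S_i=\sum_{j\ne i}\rho_j^2g_jg_j^*$. The $\rho_j^2$ lie between two positive constants which do not depend on $t$. By the standard bounds on Gaussian singular values, so do the eigenvalues of all the $S_i/n$, with probability tending to one. Concentration of Gaussian quadratic forms and the rank-one formula then give

$$\max_i\big|q_i-\operatorname{tr}(ZZ^*)^{-1}\big|\to0$$

in probability, and this trace stays between positive constants. The two values of $\rho_i^2$ differ by at least $2t$, and each occurs with limiting frequency one half. Hence $a(P)\ge t^2/C$ with probability tending to one, which proves Theorem 3. ∎

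\* \* \*

The theorems give a way to read a large plot which fits badly. Under exchangeability, a failure of normal theory shows in the limit as roots beyond both ends of $[A^2,B^2]$. A plot which lies well above the 45° line at its lower end calls for another explanation.

Wachter's talker data have this second appearance. With $\beta=.028$ and $\mu=.249$ the endpoints are about $.12$ and $.41$, and his smallest root is $.403$. Theorem 1 says that, in the limit, no exchangeable population keeps its smallest root away from and above $A^2$. With only nineteen roots, this is an indication rather than a significance test.

The results also apply outside the one-way layout. Taking $J$ to be the hat matrix of a second, independent sample covers squared canonical correlations. Taking $P$ to select $p$ coordinates at random covers random principal submatrices of any projection $J$, that is, random subsets of a tight frame. In that case $\Delta_n$ has the order of $a(J)+b(J)$.

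Several limitations remain. We have not sought the best value of $c$. The fraction $\delta$ comes from compactness, and we give no rate in $n$. Sharpness is proved only at the upper end and for balanced one-way layouts. Finally, Theorem 2 ignores any $o(p)$ stray roots, so it does not assert that a straight plot forces $L_1\to B^2$.
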